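\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Hc{\mathcal H}
\def\Nc{\mathcal N}
\def\1{\mathbf 1}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\bx{\mathbf x}
\def\TT{\boldsymbol\Theta}
\def\Var{\mathrm{Var}}
\def\mds{\medskip}

\begin{document}

\title{About the ``parametric independent'' bootstrap for conditional copulas: a short proof of its validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derumigny and Fermanian (2017) showed that their ``parametric independent'' bootstrap is valid for testing whether a copula parameter is the same on finitely many conditioning subsets. We give a short, self-contained proof that involves only finite-dimensional random vectors. It needs no empirical process theory, no Poissonization and no functional Delta method. It allows unbounded scores, and it shows that the unspecified constant in their theorem equals one.
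\end{abstract}

{\bf Keywords:} conditional copula, pseudo-likelihood, parametric bootstrap.

\mds

{\bf MSC:} 62F40, 62G20, 62H05.

\section{Introduction}

When a random vector is observed together with covariates, a basic question is whether the covariates modify the dependence between its components, or only their marginal laws. Formally, write $\X=(\X_I,\X_J)\in\RR^d$, where $I=\{1,\ldots,p\}$ indexes the variables of interest and $J=\{p+1,\ldots,d\}$ the covariates. Partition $\RR^{d-p}$ into Borel ``boxes'' $A_1,\ldots,A_m$, with $\pi_k:=\PP(\X_J\in A_k)>0$. Given $\X_J\in A_k$, suppose that $\X_I$ has continuous margins and a copula $C_{\theta(A_k)}$ in a known family $\{C_\theta,\ \theta\in\Theta\subset\RR^q\}$. The hypothesis to be tested is
$$\bar\Hc_0^c:\ \theta(A_1)=\cdots=\theta(A_m)=:\theta_0 .$$

Derumigny and Fermanian (2017), hereafter DF, introduced it as a counterpart of the ``simplifying assumption'' for conditional copulas. Their tests compare the rank-based estimators of the $\theta(A_k)$ with a pooled estimator, and they are calibrated by a scheme called the ``parametric independent'' bootstrap. The main result of DF, their Theorem 14, justifies this scheme. Its proof has four parts. A joint Donsker theorem for the original and bootstrapped samples is obtained by Poissonization and the multiplier central limit theorem. It is carried over to the estimators by the functional Delta method. A change of measure with a random parameter follows, as in Genest and R\'emillard (2008). Finally, covariances of Gaussian stochastic integrals are computed, to check that this change shifts all the estimators by the same amount.

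\mds

Later work has dealt with other statistics or other schemes. Derumigny and Fermanian (2020) study empirical copula processes given subsets, and Derumigny et al.\ (2020) compare conditional Kendall's taus. Derumigny et al.\ (2025) develop a general theory of bootstrap tests, based on Hadamard differentiability. We know of no second proof of the theorem of DF.

\mds

Our purpose is to prove this theorem with Taylor expansions, second moments and the ordinary limit theorems for i.i.d.\ vectors. Two observations make this possible. First, the estimators see the covariates only through the box labels, and resampling labels amounts to simulating from a fitted multinomial law. The whole scheme is thus an ordinary parametric bootstrap, and it is enough to study one sample under deterministic parameters. Second, the correction due to ranks is a sum of functions of single coordinates. Each coordinate is uniform under every copula, so this correction cannot contribute to the shift.

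\mds

The ingredients have a long history. The expansion of rank statistics goes back to Ruymgaart et al.\ (1972), from whom we borrow the use of a truncation and of linear bounds on ranks. Genest et al.\ (1995) and Tsukahara (2005) applied it to pseudo-likelihoods, and the former noted that the rank correction is uncorrelated with the score. Berghaus et al.\ (2017) derive such expansions from weighted empirical copula processes. The principle that a parametric bootstrap works for locally equivariant estimators is found in Beran (1997), and Genest and R\'emillard (2008) use it for copulas in the one-sample case. None of these results is taken for granted here: we prove what we use.

\mds

Section~\ref{Boxes} presents the scheme, the conditions of regularity and the theorem. DF leave some of these conditions implicit, and Subsection~\ref{Conditions} explains how ours relate to theirs. The notations are listed in Appendix~\ref{Notations}, and Appendix~\ref{Proofs} contains the complete proof.

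\section{Bootstrapping the tests with ``boxes''}
\label{Boxes}

\subsection{The estimators and the resampling scheme}

Let $\X_1,\ldots,\X_n$ be an i.i.d.\ sample. Let $Y_i$ be the label of the box that contains $\X_{i,J}$, and $N_k$ the number of labels equal to $k$. For $j\in I$, set $Z_{i,j}:=F_j(X_{i,j}\,|\,Y_i)$, where $F_j(\cdot\,|\,k)$ is the cdf of $X_j$ given $\X_J\in A_k$. Under $\bar\Hc_0^c$, the pairs $(\Z_i,Y_i)$ are i.i.d.\ copies of a pair $(\Z,Y)$ with law $C_{\theta_0}\otimes\pi$. The $\Z_i$ are not observed, but their ranks within each box are. Hence we can compute
$$\hat Z_{i,j}:=\frac{1}{N_{Y_i}+\kappa}\sum_{r=1}^n\1(Z_{r,j}\le Z_{i,j},\ Y_r=Y_i).$$
DF take $\kappa=0$, and $\kappa=1$ is the usual choice for densities that are singular at the boundary. We treat both. The vectors $\hat\Z_i$ lie in $D:=(0,1]^p$ if $\kappa=0$, and in $D:=(0,1)^p$ if $\kappa=1$.

\mds

Let $c_\theta$ be the density of $C_\theta$ and $l(\theta,\bu):=\log c_\theta(\bu)$, $\bu\in D$. Set $w_0(y):=1$ and $w_k(y):=\1(y=k)/\pi_k$ for $k\ge1$, so that $\EE[w_k(Y)]=1$ for every $k$. The estimators are
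$$\hat\theta_k:=\arg\max_{\theta\in\Theta}\sum_{i=1}^n w_k(Y_i)\,l(\theta,\hat\Z_i),\qquad k=0,\ldots,m.$$
Thus $\hat\theta_0$ is the pooled estimator and, for $k\geq 1$, $\hat\theta_k$ estimates $\theta(A_k)$; the unknown factor $1/\pi_k$ does not affect the maximizer. A fixed measurable rule settles the cases where there is no unique maximizer.

\mds

Given the data, the parametric independent bootstrap makes the following independent draws, for $i=1,\ldots,n$:
\begin{enumerate}
\item a label $Y_i^*$, which is that of a point chosen uniformly among $\X_{1,J},\ldots,\X_{n,J}$;
\item a vector $\Z_i^*$ with law $C_{\hat\theta_0}$.
\end{enumerate}
As in the proof of DF, $\hat\theta_k^*$ is computed from the $(\Z_i^*,Y_i^*)$ in the same way as $\hat\theta_k$ from the $(\Z_i,Y_i)$, ranking included.

\subsection{Conditions of regularity}
\label{Conditions}

We write $\dot l(\bu)$ and $\ddot l(\bu)$ for the gradient and the Hessian of $l(\cdot,\bu)$ at $\theta_0$.

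\mds

{\it Assumption (R):} for every $\bu\in D$, $l(\cdot,\bu)$ is three times differentiable on an open ball $V\subset\Theta$ centered at $\theta_0$. The function $M(\bu):=\sup_{\theta\in V}\|\partial_\theta^3 l(\theta,\bu)\|$ satisfies $\EE[M(\Z)]<\infty$ and $\sup_n\EE[M(\hat\Z_1)]<\infty$.

\mds

{\it Assumption (L):} $\EE[\dot l(\Z)]=0$, the matrix $I_0:=\EE[\dot l(\Z)\dot l(\Z)^T]=-\EE[\ddot l(\Z)]$ is finite and invertible, and $\hat\theta_0,\ldots,\hat\theta_m$ tend to $\theta_0$ in probability.

\mds

Assumption (R) is a weaker form of the assumption of the same name in DF, read uniformly in $n$: they bound the supremum of $M$ over a ball that contains both $\Z_1$ and $\hat\Z_1$. Assumption (L) collects facts that are used without comment in their Lemmas 19 and 20. Note that consistency is a consequence of the conclusion of the theorem, so assuming it excludes no case.

\mds

DF also differentiate the score with respect to $\bu$, without stating a condition. To give one, set $\delta(t):=t(1-t)$ and, for $\bu\in(0,1)^p$ and $\bx\in\RR^p$,
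$$|\bx|_\bu:=\Big(\sum_{j=1}^p x_j^2/\delta(u_j)\Big)^{1/2}.$$
Say that $\bv\in D$ is {\it $K$-close} to $\bu$ if all the ratios $v_j/u_j$ lie in $[1/K,K]$ and, when $\kappa=1$, so do the ratios $(1-v_j)/(1-u_j)$.

\mds

{\it Assumption (S):} at almost every point, $\dot l$ is differentiable and $\ddot l$ is continuous. For every $K>1$, there is a function $B_K$ with $\EE[B_K(\Z)]<\infty$ such that, whenever $\bv$ is $K$-close to $\bu$,
$$\|\dot l(\bv)-\dot l(\bu)\|\le B_K(\bu)\,|\bv-\bu|_\bu\qquad\text{and}\qquad\|\ddot l(\bv)\|\le B_K(\bu).$$

Assumption (S) serves only to obtain the expansions~(\ref{boxes}) below, with square integrable terms. DF obtain the same expansions by taking the score functional to be Hadamard differentiable and the empirical Hessian to be convergent. Any condition that delivers them could replace (S). A Hadamard derivative that is continuous for the uniform norm forces a bounded influence function, and (S) does not. Note also that all our assumptions concern the true law only: nothing is assumed about the bootstrap sample.

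\begin{rem}
Assumptions (R) and (S) hold when $l$ is smooth on $\bar V\times[0,1]^p$, as for the bivariate Frank family. For unbounded scores, take $\kappa=1$ and set $\rho(\bu):=\min_j\delta(u_j)$. If $l$ is smooth on $V\times D$, it is enough that, for some $a\in[0,1/2)$,
$$\max_j\delta(u_j)\,\|\partial_{u_j}\dot l(\bu)\|=O(\rho(\bu)^{-a})\qquad\text{and}\qquad\|\ddot l(\bu)\|+M(\bu)=O(\rho(\bu)^{-2a}).$$
Indeed, by the mean value theorem, $B_K$ can then be a multiple of $\rho^{-a-1/2}$, which is integrable because the margins are uniform. Likewise, (R) holds because the ranks are uniform. The Gaussian family satisfies these bounds for every $a>0$, since $l$ is a quadratic polynomial in the $\Phi^{-1}(u_j)$ and $\delta\cdot(\Phi^{-1})'$ is bounded. See Omelka et al.\ (2019, Section 2.3) for similar bounds in other families.
\end{rem}

\begin{rem}
Some condition on the dependence in $\bu$ is unavoidable: the theorem fails under (R) and (L) alone. Take $c_\theta(\bu)=1+\theta(1-2u_1)(1-2u_2)$, $|\theta|\le1/2$, and $\theta_0=0$. Multiply this density by $\exp(\theta\nu^{-1/4})$ whenever $u_1$ is a rational number with reduced denominator $\nu$. The copulas, $M$ and $I_0$ are unchanged. In a box of size $N$, the average score increases by a constant that tends to zero but is at least $(N+1)^{-1/4}$. By concavity, the estimators remain consistent. However, the score equation now gives $\sqrt n(\hat\theta_k-\theta_0)\to\infty$ in probability.
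\end{rem}

\subsection{Validity of the bootstrap}

\begin{thm}[DF, Theorem 14]
\label{main}
Suppose that $\bar\Hc_0^c$, (R), (L) and (S) hold. For $k=0,\ldots,m$, set
$$\Theta_{n,k}:=\sqrt n(\hat\theta_k-\theta_0)\qquad\text{and}\qquad\Theta^*_{n,k}:=\sqrt n(\hat\theta_k^*-\theta_0).$$
There are a centered Gaussian vector $\TT=(\Theta_0,\ldots,\Theta_m)$ and an independent copy $\TT^\perp=(\Theta_0^\perp,\ldots,\Theta_m^\perp)$ of it such that
$$\big(\Theta_{n,0},\ldots,\Theta_{n,m},\Theta^*_{n,0},\ldots,\Theta^*_{n,m}\big)\Longrightarrow\big(\Theta_0,\ldots,\Theta_m,\Theta_0^\perp+\Theta_0,\ldots,\Theta_m^\perp+\Theta_0\big).$$
\end{thm}

In DF, the common shift is written $a_0\Theta_0$ for some real number $a_0$. We find $a_0=1$, whatever the dimension of the parameter. The proof is in Appendix~\ref{Proofs}.

\mds

The shift cancels in differences. Therefore, for fixed weights $\omega_k$, the test statistic $n\sum_k\omega_k\|\hat\theta_k-\hat\theta_0\|^2$ and its bootstrapped version $n\sum_k\omega_k\|\hat\theta_k^*-\hat\theta_0^*\|^2$ tend jointly to two independent variables with the same law. This holds for every continuous function of the differences $\sqrt n(\hat\theta_k-\hat\theta_0)$.

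\section{Conclusion}

The validity of the parametric independent bootstrap follows from one linear expansion under the true law and from the uniformity of the margins of a copula. The same argument shows that the covariates need not be resampled (Remark~\ref{fixed}). It relies on a fixed number of boxes, and it does not address the pointwise conditioning events that DF also consider.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Beran, R. (1997). Diagnosing bootstrap success. {\it Ann. Inst. Statist. Math.} 49, 1--24.
\item Berghaus, B., B\"ucher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. {\it Bernoulli} 23, 743--772.
\item Derumigny, A. and Fermanian, J.-D. (2017). About tests of the ``simplifying'' assumption for conditional copulas. {\it Depend. Model.} 5, 154--197. We use the numbering of arXiv:1612.07349.
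\item Derumigny, A. and Fermanian, J.-D. (2020). Conditional empirical copula processes and generalized dependence measures. arXiv:2008.09480.
\item Derumigny, A., Fermanian, J.-D. and Min, A. (2020). Testing for equality between conditional copulas given discretized conditioning events. arXiv:2008.09498.
\item Derumigny, A., Galanis, M., Schipper, W. and van der Vaart, A. (2025). Bootstrapping not under the null? arXiv:2512.10546.
\item Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. {\it Biometrika} 82, 543--552.
\item Genest, C. and R\'emillard, B. (2008). Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 1096--1127.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} 19, 293--325.
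\item Omelka, M., Hudecov\'a, \v{S}. and Neumeyer, N. (2019). Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. arXiv:1903.04221.
\item Ruymgaart, F.H., Shorack, G.R. and van Zwet, W.R. (1972). Asymptotic normality of nonparametric tests for independence. {\it Ann. Math. Statist.} 43, 1122--1135.
\item Tsukahara, H. (2005). Semiparametric estimation in copula models. {\it Canad. J. Statist.} 33, 357--375.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{list}

\appendix

\section{Notations}
\label{Notations}

\begin{center}
\begin{tabular}{ll}
$\pi_k$, $N_k$ & probability and sample size of the $k$-th box\\
$w_k$ & weight function that defines $\hat\theta_k$, with $\EE[w_k(Y)]=1$\\
$\dot l$, $\ddot l$, $I_0$ & score, Hessian and Fisher information at $\theta_0$\\
$\TT_n$ & the vector $(\Theta_{n,0},\ldots,\Theta_{n,m})$\\
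$\PP$, $\EE$, $o_P$, $O_P$ & refer to the true law, under which $(\Z,Y)\sim C_{\theta_0}\otimes\pi$
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{main}}
\label{Proofs}

\subsection{Preliminaries}

Let $g(\bu)$ be the $q\times p$ Jacobian matrix of $\dot l$ at $\bu$, with columns $g_j(\bu)$, and set $g=0$ where $\dot l$ is not differentiable. Taking $\bv=\bu+t\bx$ in (S) and letting $t\to0$, we get
\begin{equation}
\|g(\bu)\bx\|\le B_K(\bu)\,|\bx|_\bu,\qquad\text{hence}\qquad\|g_j(\bu)\|\,\delta(u_j)^{1/2}\le B_K(\bu).
\label{gbound}
\end{equation}
The rank correction is the function
$$W(\bv):=\sum_{j=1}^pW_j(v_j),\qquad W_j(t):=\int g_j(\bu)\,\{\1(t\le u_j)-u_j\}\,dC_{\theta_0}(\bu).$$
The variable $\1(Z_j\le u_j)-u_j$ is centered, with variance $\delta(u_j)$. Thus, Minkowski's integral inequality and Fubini's theorem yield
\begin{equation}
\big(\EE\|W_j(Z_j)\|^2\big)^{1/2}\le\int\|g_j(\bu)\|\,\delta(u_j)^{1/2}\,dC_{\theta_0}(\bu)<\infty\qquad\text{and}\qquad\EE[W_j(Z_j)]=0.
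\label{Wbound}
\end{equation}

All we need about ranks is the next statement, which concerns a single box. Its proof is in Subsection~\ref{ProofRanks}.

\begin{prop}
\label{ranks}
Let $\Z_1,\ldots,\Z_N$ be i.i.d.\ with law $C_{\theta_0}$, and let $\hat\Z_i$ be the vector of the ranks of $\Z_i$, divided by $N+\kappa$. Under (S), as $N\to\infty$,
$$\frac1{\sqrt N}\sum_{i=1}^N\{\dot l(\hat\Z_i)-\dot l(\Z_i)-W(\Z_i)\}=o_P(1)\qquad\text{and}\qquad\frac1N\sum_{i=1}^N\ddot l(\hat\Z_i)=\EE[\ddot l(\Z)]+o_P(1).$$
\end{prop}

For $h\in\RR^q$ and $b:\{1,\ldots,m\}\to\RR$, let $Q_n^{h,b}$ be the law of $(\Z_i,Y_i)_{i\le n}$ when $\theta_0$ is replaced by $\theta_0+h/\sqrt n$ and every $\pi_k$ by $\pi_k(1+b(k)/\sqrt n)$. We consider only the pairs $(h,b)$ for which this law exists. In particular, $\EE[b(Y)]=0$. The following is a case of Le Cam's third lemma (van der Vaart 1998, Example 6.7).

\begin{lemma}
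\label{shift}
Let $(h_n,b_n)\to(h,b)$ be deterministic, and set $s(\bu,y):=\dot l(\bu)^Th+b(y)$. Suppose that a statistic satisfies $T_n=n^{-1/2}\sum_if(\Z_i,Y_i)+o_P(1)$, where $f$ is centered and square integrable. Then $T_n\Longrightarrow\Nc(\EE[fs],\Var(f))$ under $Q_n^{h_n,b_n}$.
\end{lemma}

{\it Proof:} Since $c_{\theta_0}>0$, the law $Q_n^{h_n,b_n}$ has a density $e^{\Lambda_n}$ with respect to the true one. By Taylor's formula, (R), (L) and the law of large numbers,
\begin{align*}
\Lambda_n&=\sum_{i=1}^n\Big\{l\Big(\theta_0+\frac{h_n}{\sqrt n},\Z_i\Big)-l(\theta_0,\Z_i)+\log\Big(1+\frac{b_n(Y_i)}{\sqrt n}\Big)\Big\}\\
&=\frac1{\sqrt n}\sum_{i=1}^ns(\Z_i,Y_i)-\frac12\big(h^TI_0h+\EE[b(Y)^2]\big)+o_P(1),
\end{align*}
where $h^TI_0h+\EE[b(Y)^2]=\Var(s)$. By the central limit theorem, $(T_n,\Lambda_n)$ tends to a Gaussian vector $(T,\Lambda)$ with $\EE[\Lambda]=-\Var(\Lambda)/2$ and $\mathrm{Cov}(T,\Lambda)=\EE[fs]$. The nonnegative variables $e^{\Lambda_n}$ and their limit $e^\Lambda$ all have mean one, so they are uniformly integrable. Hence, for every vector $t$,
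$$\EE\big[e^{\mathrm i t^TT_n+\Lambda_n}\big]\longrightarrow\EE\big[e^{\mathrm i t^TT+\Lambda}\big]=\exp\big(\mathrm i t^T\EE[fs]-t^T\Var(f)\,t/2\big).\quad\Box$$

\subsection{Proof of Theorem~\ref{main}}

{\it Step 1: the true law.} Given the labels, the $\Z_i$ of the $k$-th box form an i.i.d.\ sample from $C_{\theta_0}$, and $N_k/n\to\pi_k$ almost surely. Apply Proposition~\ref{ranks} in each box. For $k=0,\ldots,m$, this gives
\begin{equation}
\begin{split}
\frac1{\sqrt n}\sum_{i=1}^nw_k(Y_i)\,\dot l(\hat\Z_i)&=\frac1{\sqrt n}\sum_{i=1}^nw_k(Y_i)\,(\dot l+W)(\Z_i)+o_P(1),\\
\frac1n\sum_{i=1}^nw_k(Y_i)\,\ddot l(\hat\Z_i)&=-I_0+o_P(1).
\end{split}
\label{boxes}
\end{equation}
With probability tending to one, $\hat\theta_k$ lies in $V$ and solves the score equation. Expand this equation around $\theta_0$. Since $\|\hat\theta_k-\theta_0\|\,n^{-1}\sum_iM(\hat\Z_i)=o_P(1)$ by (R) and (L), we obtain $0=n^{-1/2}\sum_iw_k(Y_i)\dot l(\hat\Z_i)-(I_0+o_P(1))\Theta_{n,k}$. Therefore,
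\begin{equation}
\Theta_{n,k}=\frac1{\sqrt n}\sum_{i=1}^nw_k(Y_i)\,\phi(\Z_i)+o_P(1),\qquad\phi:=I_0^{-1}(\dot l+W).
\label{linear}
\end{equation}
By (L) and~(\ref{Wbound}), $\phi$ is centered and square integrable. Thus, $\TT_n$ tends to a centered Gaussian vector $\TT$.

\mds

{\it Step 2: neighbouring laws.} The statistic $n^{-1/2}\sum_iW_j(Z_{i,j})$ has the same law under every copula. By Lemma~\ref{shift}, its limit under $Q_n^{h,0}$ has mean $\EE[W_j(Z_j)\dot l(\Z)^T]h$, which must then vanish for every $h$. Consequently, $\EE[\phi(\Z)\dot l(\Z)^T]$ is the identity matrix. As $\Z$ and $Y$ are independent,
$$\EE[w_k(Y)\phi(\Z)s(\Z,Y)]=\EE[w_k(Y)]\,h+\EE[w_k(Y)b(Y)]\,\EE[\phi(\Z)]=h$$
for every $k$. Now apply Lemma~\ref{shift} to $\TT_n$. Whenever $(h_n,b_n)$ converges,
\begin{equation}
(\Theta_{n,0}-h_n,\ldots,\Theta_{n,m}-h_n)\Longrightarrow\TT\qquad\text{under }Q_n^{h_n,b_n}.
\label{regular}
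\end{equation}
The limit is always the same. By extracting subsequences, (\ref{regular}) holds for every bounded sequence $(h_n,b_n)$.

\mds

{\it Step 3: the bootstrap law.} Let $f_1$ and $f_2$ be bounded and continuous, and let $\chi_n(h,b)$ be the mean of $f_2(\Theta_{n,0}-h,\ldots,\Theta_{n,m}-h)$ under $Q_n^{h,b}$. By Step 2, $\chi_n$ tends to $\EE[f_2(\TT)]$ uniformly on bounded sets. Given the data, the law of the bootstrap sample is exactly $Q_n^{\hat h,\hat b}$, where
$$\hat h:=\Theta_{n,0}=O_P(1)\qquad\text{and}\qquad\hat b(k):=\sqrt n\Big(\frac{N_k}{n\pi_k}-1\Big)=O_P(1).$$
Hence $\chi_n(\hat h,\hat b)\to\EE[f_2(\TT)]$ in probability. Setting $\Delta_n^*:=(\Theta^*_{n,k}-\Theta_{n,0})_{k=0,\ldots,m}$, we deduce
$$\EE[f_1(\TT_n)f_2(\Delta_n^*)]=\EE[f_1(\TT_n)\chi_n(\hat h,\hat b)]\longrightarrow\EE[f_1(\TT)]\,\EE[f_2(\TT)].$$
This means $(\TT_n,\Delta_n^*)\Longrightarrow(\TT,\TT^\perp)$. Adding $\Theta_{n,0}$ to each component of $\Delta_n^*$ gives the theorem. $\Box$

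\begin{rem}
\label{fixed}
Remark 15 of DF suggests that the covariates have to be resampled. In fact, Theorem~\ref{main} remains true with $Y_i^*:=Y_i$. Every subsequence contains a further one along which, for almost every sequence of labels, the remainder in~(\ref{linear}) tends to zero in conditional probability. Fix such labels, with $N_k/n\to\pi_k$, and take $b_n=0$. The central limit theorem, applied in each box, gives the same limit for $(\TT_n,\Lambda_n)$ as before. So (\ref{regular}) and Step 3, with $\hat b$ replaced by $0$, hold given the labels. It remains to integrate over the labels, by bounded convergence.
\end{rem}

\subsection{Proof of Proposition~\ref{ranks}}
\label{ProofRanks}

For $K>1$, let $G$ be the event on which every $\hat\Z_i$ is $K$-close to $\Z_i$ and $\delta(Z_{i,j})\ge1/(KN)$ for all $i,j$. We claim that
\begin{equation}
\inf_N\PP(G)\longrightarrow1\qquad\text{as }K\to\infty.
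\label{good}
\end{equation}
The second requirement fails with probability at most $4p/K$, by the union bound. For the first one, recall that $N$ ordered uniform variables have the law of $(\Gamma_r/\Gamma_{N+1})_{r\le N}$, where the $\Gamma_r$ are the partial sums of i.i.d.\ standard exponential variables. For each $j$, the ratios $Z_{i,j}/\hat Z_{i,j}$, sorted by rank, are then jointly distributed as $(\Gamma_r/r)\cdot(N+\kappa)/\Gamma_{N+1}$, $r\le N$. By the strong law of large numbers, these are almost surely bounded away from $0$ and $\infty$, uniformly in $r$ and $N$. When $\kappa=1$, apply the same argument to the variables $1-Z_{i,j}$. This proves~(\ref{good}).

\mds

Fix $K$ and write $B:=B_K$. Given $\Z_1=\bu$, the rank of $Z_{1,j}$ is one plus a binomial variable with parameters $N-1$ and $u_j$. Therefore,
\begin{equation}
N\,\EE\big[(\hat Z_{1,j}-u_j)^2\,\big|\,\Z_1=\bu\big]\le\delta(u_j)+1/N.
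\label{binomial}
\end{equation}
In particular, $\hat\Z_1\to\Z_1$ in probability. Since $\|\ddot l(\hat\Z_1)-\ddot l(\Z_1)\|\1_G\le2B(\Z_1)$, the mean of the left-hand side tends to zero by dominated convergence. The event $G$ is symmetric in the observations, so $\1_GN^{-1}\sum_i\|\ddot l(\hat\Z_i)-\ddot l(\Z_i)\|$ has the same mean. With~(\ref{good}) and the law of large numbers, this proves the second assertion.

\mds

For the first assertion, set $\xi:=\sqrt N\,|\hat\Z_1-\Z_1|_{\Z_1}\1_G$. By~(\ref{binomial}) and the definition of $G$,
\begin{equation}
\EE[\xi^2\,|\,\Z_1]\le p(1+K).
\label{xi}
\end{equation}
For $\lambda>0$, let $S$ be the set of points where $\dot l$ is differentiable and $B+\|g\|\le\lambda$. Then $\tau:=\EE[B(\Z)\1(\Z\notin S)]$ tends to zero as $\lambda\to\infty$. Set $\bar g:=g\1_S$, and define $\bar W$ like $W$, with $\bar g$ instead of $g$. We split $\dot l(\hat\Z_i)-\dot l(\Z_i)-W(\Z_i)$ into the three terms
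\begin{align*}
\alpha_i&:=\dot l(\hat\Z_i)-\dot l(\Z_i)-\bar g(\Z_i)(\hat\Z_i-\Z_i),\\
\beta_i&:=\bar g(\Z_i)(\hat\Z_i-\Z_i)-\bar W(\Z_i),\qquad\gamma_i:=(\bar W-W)(\Z_i).
\end{align*}

First, $\sqrt N\|\alpha_1\|\1_G\le2B(\Z_1)\,\xi$, by (S) and~(\ref{gbound}). On the event $\{\Z_1\in S\}$, the left-hand side tends to zero in probability, because $\dot l$ is differentiable at $\Z_1$ and $\hat\Z_1-\Z_1=O_P(N^{-1/2})$. On this event it is also at most $2\lambda\xi$, which is bounded in $L^2$, so it tends to zero in $L^1$. On the complementary event, we condition on $\Z_1$ and use~(\ref{xi}). By symmetry,
$$\limsup_N\ \EE\Big[\1_G\Big\|\frac1{\sqrt N}\sum_i\alpha_i\Big\|\Big]\le\limsup_N\ \EE\big[\sqrt N\|\alpha_1\|\1_G\big]\le2\tau\sqrt{p(1+K)}.$$

Second, we use the projection of Hoeffding (1948). The kernel
$$H(\bu,\bv):=\sum_{j=1}^p\bar g_j(\bu)\{\1(v_j\le u_j)-u_j\}-\bar W(\bv)$$
is bounded, and $\EE[H(\bu,\Z)]=\EE[H(\Z,\bv)]=0$ for all $\bu$ and $\bv$. Since $\hat Z_{i,j}$ differs from $N^{-1}\sum_r\1(Z_{r,j}\le Z_{i,j})$ by at most $1/N$,
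$$\frac1{\sqrt N}\sum_i\beta_i=\frac1{N^{3/2}}\sum_{i,r}H(\Z_i,\Z_r)+O(N^{-1/2}).$$
The expectation $\EE[H(\Z_i,\Z_r)^TH(\Z_{i'},\Z_{r'})]$ vanishes as soon as one of the four indices differs from the three others. At most $3N^2$ quadruples remain, so the right-hand side has a second moment $O(1/N)$.

\mds

Third, the $\gamma_i$ are i.i.d. By~(\ref{Wbound}) applied to $g-\bar g$, and by~(\ref{gbound}), they are centered and their $L^2$ norm is at most $p\tau$. The same bound then holds for $N^{-1/2}\sum_i\gamma_i$.

\mds

By Markov's inequality, these three estimates give, for every $\epsilon>0$,
$$\limsup_N\ \PP\Big(\Big\|\frac1{\sqrt N}\sum_i(\alpha_i+\beta_i+\gamma_i)\Big\|>\epsilon\Big)\le\sup_N\PP(G^c)+\frac{\tau}{\epsilon}\Big(2\sqrt{p(1+K)}+p\Big).$$
Let $\lambda\to\infty$, then $K\to\infty$, and use~(\ref{good}). $\Box$

\end{document}
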